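# Gap-free Stability of Gossip and Distributed Online Learning in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In gossip methods for distributed learning, each node accumulates gradients in a dual variable and averages it with its neighbors. The speed of this variable determines whether a node can follow it with light computation. Previous bounds on the speed grow polynomially in the network size $n$ or in the inverse spectral gap $1/\rho$. We prove that it is $O(\log n)$ times the gradient norm for every lazy symmetric gossip matrix, however small the gap. The exact worst-case order is $\sqrt{\log n\cdot\min\{\log n,\log(1/\rho)\}}$. The key result is a general inequality: the law of a lazy reversible Markov chain started at $i$ travels a total $\ell_1$ distance of $O(\log(1/\pi_i))$ over all time. It follows that topology enters the regret of distributed online conditional gradient only through a lower-order term, even with $O(\log\log n)$ bits per coordinate in each message. The same estimates improve exponentially on the known discrepancy bound for the lazy rotor-router on general graphs.

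## 1. Introduction

Repeated averaging with neighbors, or gossip, is the basic communication step of decentralized optimization (Duchi et al., 2012). Zhang et al. (2017) combined it with online conditional gradient (Hazan & Kale, 2012) to obtain the first projection-free algorithm for online learning in networks, D-OCG. Each learner in D-OCG takes one linear optimization step per round toward a target set by its dual variable. The analysis therefore needs a bound on how far that variable moves in one round. Their Lemma 3 gives $O(\sqrt n/\rho)$ times the gradient norm. The resulting regret, in the form recorded by Wan et al. (2024), is $O(n^{5/4}\rho^{-1/2}T^{3/4})$.

The exponent $3/4$ is now known to be optimal for a single learner (Weibel et al., 2026) (Aggarwal, 2026). The network factor has been reduced by changing the algorithm: with blocked updates and accelerated gossip, Wan et al. (2024) obtain regret $O(nT^{3/4}+n\rho^{-1/4}\sqrt{T\log n})$. These results leave open how stable gossip itself is.

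That question concerns one number, the total $\ell_1$ distance travelled by the law of a random walk. The same number appears in deterministic load balancing, where Berenbrink et al. (2015) bound it by $O(\min\{\sqrt n,\sqrt{\rho^{-1}\log n}\})$ for lazy walks on regular graphs. Their $\sqrt n$ is the best gap-free bound we know of. Three other results are close:

- Frasca et al. (2009) bound a Euclidean analogue logarithmically in $1/\rho$, in their study of quantized consensus.
- The analyticity theory of Stein (1970) leads to a speed of $\mathrm{polylog}(n)/t$ at time $t$, which is not summable.
- Norris et al. (2017) prove that $\sum_j\sup_tP^t_{ij}=O(\log n)$ on every graph, as conjectured by Aldous, Ding and Oveis Gharan. This controls the highest value of each transition probability, but not its oscillations.

In this paper we determine the worst-case distance up to a constant factor, as a function of both $n$ and $\rho$ (Theorems 1 and 3). It never exceeds $O(\log n)$. Thus, for lazy walks, the supremum in the theorem of Norris et al. can be replaced by the total variation in time. On a cycle, the bound of Zhang et al. is of order $n^{5/2}$, that of Berenbrink et al. is $\sqrt n$, and the truth is $\log n$.

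We give two applications. D-OCG, with no blocking or acceleration, has regret $O(n(\log n)^{1/4}T^{3/4})$ once $T$ exceeds the square of the mixing time (Theorem 2). The lazy rotor-router stays within $O(\deg(v)\sqrt{\log n})$ tokens of ideal diffusion at every node $v$ of every graph, at all times (Theorem 4).

## 2. Preliminaries

This section describes the learning problem, reduces stability to a question about Markov chains, and fixes notation.

### 2.1. Distributed Online Convex Optimization

There are $n\ge2$ learners on a connected graph $G=(V,E)$. They share a convex compact set $\mathcal K\subset\mathbb R^m$ of Euclidean diameter at most $D$. In round $t$, learner $i$ plays $x_i(t)\in\mathcal K$ and obtains a subgradient $g_i(t)$ of its convex loss $f_{t,i}$ at that point. The losses are $L$-Lipschitz and $\|g_i(t)\|\le L$. The regret of learner $i$ against $x\in\mathcal K$ is

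$$R_T(x_i,x)=\sum_{t=1}^T\sum_{j=1}^n\big(f_{t,j}(x_i(t))-f_{t,j}(x)\big).$$

A *gossip matrix* $P$ is an irreducible symmetric stochastic matrix supported on the edges and the diagonal. It is *lazy* if $P_{jj}\ge1/2$ for all $j$. Replacing $P$ by $(I+P)/2$ ensures this and only halves the spectral gap $\rho=1-\lambda_2(P)$. Let $P^t_i$ be row $i$ of $P^t$. We measure the mixing time by

$$\tau=\max_i\sum_{t\ge0}\|P_i^t-\mathbf 1/n\|_1 .$$

For lazy $P$, the bound $\|P_i^t-\mathbf 1/n\|_1\le\min\{2,\sqrt n(1-\rho)^t\}$ gives $1\le\tau=O(\rho^{-1}\log n)$.

### 2.2. Dual Variables

The dual variables of distributed dual averaging and of D-OCG obey $z_i(1)=0$ and $z_i(t+1)=\sum_jP_{ij}z_j(t)+g_i(t)$. Unrolling the recursion gives

$$z_i(t+1)-z_i(t)=g_i(t)+\sum_{s=0}^{t-2}\sum_j(P^{s+1}_{ij}-P^s_{ij})\,g_j(t-1-s).$$

Hence

$$\|z_i(t+1)-z_i(t)\|\le(1+S_i)L,\qquad S_i:=\sum_{s\ge0}\|P_i^{s+1}-P_i^s\|_1. \tag{1}$$

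The constant $1+S_i$ is the best possible for every $P$. To see this, take collinear gradients whose signs match the coefficients, and let $t\to\infty$.

The increments $y(t)=z(t+1)-z(t)$ satisfy $y(t+1)=Py(t)+g(t+1)-g(t)$. So $1+S_i$ is also the exact worst-case amplification of gradient tracking.

### 2.3. Reversible Markov Chains

More generally, let $P$ be an irreducible stochastic matrix on a finite set of at least two states, with $\pi_xP_{xy}=\pi_yP_{yx}$ for a probability vector $\pi$. For a gossip matrix, $\pi$ is uniform. The operator $P$ is self-adjoint for $\langle u,v\rangle_\pi=\sum_x\pi_xu(x)v(x)$. If $P$ is lazy, its eigenvalues lie in $[0,1]$.

Fix a state $i$ and let $(X_t)$ be the chain started there. Write

$$p_t=P_i^t,\qquad \phi_t=p_t/\pi,\qquad d_t=\|p_{t+1}-p_t\|_1,\qquad \delta_t=\|p_{t+2}-p_t\|_1 .$$

Reversibility gives $\phi_{t+1}=P\phi_t$. Both $d_t$ and $\delta_t$ are nonincreasing, because $P$ contracts signed measures in $\ell_1$.

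For a probability density $\phi$ with respect to $\pi$, put $\mathrm{Ent}(\phi)=\sum_x\pi_x\phi(x)\ln\phi(x)\ge0$. Let

$$H_t=\mathrm{Ent}(\phi_t),\qquad H=H_0=\ln(1/\pi_i).$$

Finally, $\mathrm{Var}_x$ and $\mathrm{Cov}_x$ denote variance and covariance under the distribution $P_x$.

## 3. Gap-free Stability

We first state a version of D-OCG that allows rounded messages. We then prove the stability theorem and deduce the regret bound.

### 3.1. Algorithm

Let $Q$ be either the identity or the map that rounds each coordinate to the nearest multiple of $2L/\sqrt m$. In both cases $\|Q(z)-z\|\le L$. With the identity, Algorithm 1 is the D-OCG of Zhang et al. (2017) with a constant step size. The average-preserving way of using rounded messages is that of Frasca et al. (2009).

**Algorithm 1** D-OCG with optional rounding

- **Input:** $x_0\in\mathcal K$, $\eta>0$, $\sigma\in(0,1]$.
- **Initialize:** $x_i(1)=x_0$ and $z_i(1)=\hat z_i(1)=0$ for all $i$.
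- **For** $t=1,\dots,T$, each learner $i$ does the following.
  1. Play $x_i(t)$ and obtain $g_i(t)$.
  2. Set $F_{t,i}(x)=\eta\langle z_i(t),x\rangle+\|x-x_0\|^2$.
  3. Compute $v_i(t)\in\arg\min_{x\in\mathcal K}\langle\nabla F_{t,i}(x_i(t)),x\rangle$.
  4. Set $x_i(t+1)=x_i(t)+\sigma(v_i(t)-x_i(t))$.
  5. Set $z_i(t+1)=z_i(t)+\sum_jP_{ij}(\hat z_j(t)-\hat z_i(t))+g_i(t)$.
  6. Set $\hat z_i(t+1)=Q(z_i(t+1))$ and send $\hat z_i(t+1)-\hat z_i(t)$ to the neighbors.

### 3.2. Analysis

**Theorem 1.** *Let $P$ be reversible, let $i$ be any state, and let $H=\ln(1/\pi_i)$.*

*(a) We have*

$$\sum_{t\ge0}\|P_i^{t+2}-P_i^t\|_1\le208\,H .$$

*If every diagonal entry of $P$ is at least $\alpha>0$, then $S_i\le104H/\alpha$.*

*(b) If $P$ is lazy with spectral gap $\rho$, then*

$$S_i\le\min\Big\{208\,H,\ 8\sqrt{(1+H)\log_2(2/\rho)}\Big\}.$$

**Theorem 2.** *Let $P$ be a lazy gossip matrix, let $\kappa=1+208\ln n$, and let $T\ge\kappa$. Run Algorithm 1 with*

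$$\sigma=\sqrt{\kappa/T},\qquad \eta=\frac DL\min\{\kappa^{-1/4}T^{-3/4},\,(\tau T)^{-1/2}\}.$$

*Then, for every $i\in V$ and $x\in\mathcal K$,*

$$R_T(x_i,x)\le nLD\big(10\,\kappa^{1/4}T^{3/4}+5\sqrt{\tau T}\big).$$

*With rounding, every message can be encoded in $m(\log_2\kappa+O(1))$ bits.*

**Remark.** (1) Theorem 3 below shows that Theorem 1(b) has the right order in both parameters. We have not optimized the constants.

(2) Applying Theorem 1 at time steps $\varepsilon\to0$ gives $\int_0^\infty\|\partial_tp_t\|_1\,dt\le208H$ for every finite reversible chain in continuous time.

(3) The tuning $\eta=D/(L\kappa^{1/4}T^{3/4})$ needs no knowledge of the topology. The same proof then gives Theorem 2 with $4\tau T^{1/4}$ in place of $5\sqrt{\tau T}$. Under either tuning the first term dominates, up to a constant, for $T\ge\tau^2$. This is consistent with the weak effect of topology in the experiments of Zhang et al. (2017).

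(4) Theorem 2 is a statement about plain gossip. It does not improve the regret of the accelerated algorithm of Wan et al. (2024).

To prove Theorem 1(a), we split time into dyadic windows. The distance travelled in a window is controlled by the geometric mean of two quantities: the entropy lost, and the variance of a martingale. Entropy alone is not enough, because the number of relevant windows is unbounded as $\rho\to0$. We control the variance through returns of the chain to its starting state.

We begin with a standard estimate on the loss of entropy, of the kind used by Miclo (1997).

**Lemma 1.** *For every probability density $\phi$,*

$$\sum_x\pi_x\mathrm{Var}_x(\sqrt\phi)\le\mathrm{Ent}(\phi)-\mathrm{Ent}(P\phi).$$

*Proof.* Let $\nu$ be a distribution and suppose first that $\nu(\phi)=1$. The inequality $\phi\ln\phi\ge2(\phi-\sqrt\phi)$ gives

$$\nu(\phi\ln\phi)\ge2\big(1-\nu(\sqrt\phi)\big)\ge1-\nu(\sqrt\phi)^2 .$$

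By homogeneity, $\nu(\phi\ln\phi)-\nu(\phi)\ln\nu(\phi)\ge\mathrm{Var}_\nu(\sqrt\phi)$ for all $\phi\ge0$. Take $\nu=P_x$ and average over $x\sim\pi$. □

The next lemma, and Lemma 5 below, are discrete-time relatives of the thermodynamic uncertainty relation for state observables (Koyuk & Seifert, 2020). Here it is essential to keep the variance at an intermediate time.

Let $\mathcal B=\{2,4,8,\dots\}$. For $b\in\mathcal B$, define

$$\Delta_b=H_{b-1}-H_{2b-1},\qquad \ell_b=b\,\delta_{4b}.$$

The entropy losses telescope, so $\sum_{b\in\mathcal B}\Delta_b\le H$.

For a fixed $b$, let $\psi=\mathrm{sign}(p_{8b}-p_{8b+2})$ and

$$M_r=(P^{8b+2-r}\psi)(X_r),\qquad0\le r\le8b+2 .$$

This is a martingale with values in $[-1,1]$.

**Lemma 2.** *For every $b\in\mathcal B$,*

$$\ell_{2b}\le4\sqrt{\Delta_b\,\mathrm{Var}(M_{2b})}+4\Delta_b .$$

*Proof.* Let $0\le s\le8b$ and $\psi_s=P^{8b-s}\psi$. By self-adjointness,

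$$\delta_{8b}=\langle\phi_{8b},(I-P^2)\psi\rangle_\pi=\langle\phi_s,\psi_s\rangle_\pi-\langle P\phi_s,P\psi_s\rangle_\pi=\sum_x\pi_x\mathrm{Cov}_x(\phi_s,\psi_s).$$

Fix $x$. Put $u=\sqrt{\phi_s}$ and $\bar u=(Pu)(x)$, so that

$$\phi_s=\bar u^2+2\bar u(u-\bar u)+(u-\bar u)^2 .$$

Since $\bar u^2\le\phi_{s+1}(x)$ and $|\psi_s-(P\psi_s)(x)|\le2$, we get

$$\mathrm{Cov}_x(\phi_s,\psi_s)\le2\sqrt{\mathrm{Var}_x(u)\,\phi_{s+1}(x)\,\mathrm{Var}_x(\psi_s)}+2\,\mathrm{Var}_x(u).$$

Also, $\sum_xp_{s+1}(x)\mathrm{Var}_x(\psi_s)=\mathbb E(M_{s+2}-M_{s+1})^2$. Averaging over $x\sim\pi$, and using Cauchy–Schwarz and Lemma 1, gives

$$\delta_{8b}\le2\sqrt{(H_s-H_{s+1})\,\mathbb E(M_{s+2}-M_{s+1})^2}+2(H_s-H_{s+1}).$$

Sum over the $b$ values $s=b-1,\dots,2b-2$ and apply Cauchy–Schwarz again. Martingale increments are orthogonal, so their second moments add up to at most $\mathrm{Var}(M_{2b})$. The left side sums to $b\delta_{8b}=\ell_{2b}/2$. □

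Let $\theta_b$ be the probability that $X_{2k}\ne i$ for all $k$ with $b\le k\le2b$.

**Lemma 3.** *For every $b\in\mathcal B$, we have $\mathrm{Var}(M_{2b})\le\ell_b+4\theta_b$.*

*Proof.* Let $\zeta$ be the first even time in $[2b,4b]$ at which the chain is at $i$, with $\zeta=4b$ if there is none. Put $c=(P^{6b+2}\psi)(i)$. By optional stopping and Jensen's inequality,

$$\mathrm{Var}(M_{2b})\le\mathbb E(M_{2b}-c)^2\le\mathbb E(M_\zeta-c)^2 .$$

If the visit occurs, then $M_\zeta=(P^r\psi)(i)$ for an even $r\in[4b+2,6b+2]$. In that case

$$|M_\zeta-c|\le\|p_r-p_{6b+2}\|_1\le b\,\delta_{4b}=\ell_b .$$

Otherwise $|M_\zeta-c|\le2$. Thus $\mathrm{Var}(M_{2b})\le\ell_b^2+4\theta_b$, which proves the claim when $\ell_b\le1$. When $\ell_b>1$, use $\mathrm{Var}(M_{2b})\le1$. □

The chain avoids its starting state in only a few windows, however slowly it mixes.

**Lemma 4.** *We have $\sum_{b\in\mathcal B}\theta_b\le4H$.*

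*Proof.* Consider the chain $Y_k=X_{2k}$. Put

$$r_s=\Pr(Y_s=i),\qquad q_k=\Pr(Y_1,\dots,Y_k\ne i),\qquad W_b=\sum_{k<b}q_k .$$

Then $W_1=q_0=1$. The limit $W_\infty$ is the mean return time of $Y$ to $i$. It is at most $1/\pi_i$, by Kac's formula on the communicating class of $i$.

Decomposing according to the last visit to $i$ gives $\sum_{s\le t}r_sq_{t-s}=1$ for every $t$. Summing this over $t<2b$ shows that $W_b\sum_{s<b}r_s\le2b$. The same decomposition, together with the monotonicity of $q_k$, gives

$$\theta_b=\sum_{s<b}r_sq_{2b-s}\le\frac{2b\,q_b}{W_b}\le\frac{4(W_b-W_{b/2})}{W_b}\le4\ln\frac{W_b}{W_{b/2}} .$$

The sum over $b\in\mathcal B$ telescopes to at most $4\ln W_\infty\le4H$. □

For lazy chains, the additive entropy term of Lemma 2 can be removed. Define $\Gamma u(x)=\sum_yP_{xy}(u(y)-u(x))^2$. Cauchy–Schwarz gives $(Pu(x)-u(x))^2\le(1-P_{xx})\Gamma u(x)$. Hence, for lazy $P$,

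$$\Gamma u(x)\le2\,\mathrm{Var}_x(u). \tag{2}$$

**Lemma 5.** *If $P$ is lazy, then $d_t\le(t+1)^{-1/2}$ for all $t\ge0$, and*

$$(t-a)\,d_t\le2\sqrt{H_a-H_t}\qquad(0\le a<t).$$

*Proof.* The first bound is classical. Write $P=(I+A)/2$ with $A$ stochastic, and let $\beta_t(k)=2^{-t}\binom tk$. Expanding in powers of $A$ and using the unimodality of $\beta_t$,

$$d_t\le\tfrac12\sum_k|\beta_t(k-1)-\beta_t(k)|=\max_k\beta_t(k)\le(t+1)^{-1/2}.$$

For the second bound, now let $\psi=\mathrm{sign}(p_t-p_{t+1})$, $\psi_s=P^{t-s}\psi$ and $M_r=(P^{t+1-r}\psi)(X_r)$. For each $s\le t$,

$$d_t=\langle\phi_s,(I-P)\psi_s\rangle_\pi=\tfrac12\sum_{x,y}\pi_xP_{xy}\big(\phi_s(x)-\phi_s(y)\big)\big(\psi_s(x)-\psi_s(y)\big).$$

Factor $\phi_s(x)-\phi_s(y)$ as a difference of squares. Cauchy–Schwarz, the inequality $(\sqrt u+\sqrt v)^2\le2(u+v)$, and reversibility give

$$d_t^2\le\Big(\sum_x\pi_x\,\Gamma\sqrt{\phi_s}\,(x)\Big)\Big(\sum_xp_s(x)\,\Gamma\psi_s(x)\Big)\le4(H_s-H_{s+1})\,\mathbb E(M_{s+1}-M_s)^2 .$$

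The last step uses (2) and Lemma 1. Take square roots, sum over $a\le s<t$, and apply Cauchy–Schwarz with $\mathrm{Var}(M_t)\le1$. □

We can now prove the two theorems.

*Proof of Theorem 1.* (a) Lemmas 2 and 3, with $4\sqrt{uv}\le8u+v/2$, give

$$\ell_{2b}\le\tfrac12\ell_b+12\Delta_b+2\theta_b . \tag{3}$$

Let $\Lambda=\ell_4+\ell_8+\cdots$. This sum is finite, because $I-P^2$ annihilates the eigenspaces of $\pm1$, so that $\delta_t$ decays geometrically. Summing (3) over $\mathcal B$ and using Lemma 4 yields

$$\Lambda\le\tfrac12(\ell_2+\Lambda)+20H,\qquad\text{that is,}\qquad\Lambda\le40H+2\delta_8 .$$

Group the times $t\ge16$ into the intervals $[4b,8b)$ with $b=4,8,\dots$. By monotonicity,

$$\sum_{t\ge0}\delta_t\le16\delta_0+4\Lambda\le24\delta_0+160H .$$

Finally, $(P^2)_{ii}=\pi_i\sum_x(P_{ix})^2/\pi_x\ge\pi_i$ by Cauchy–Schwarz. Hence $\delta_0\le2(1-\pi_i)\le2H$, and the total is at most $208H$.

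If the diagonal entries are at least $\alpha$, write $I+P=(1+\alpha)I+(P-\alpha I)$. The second matrix is nonnegative with row sums $1-\alpha$. So $\|\nu(I+P)\|_1\ge2\alpha\|\nu\|_1$ for every signed measure $\nu$. Taking $\nu=p_{t+1}-p_t$ gives $d_t\le\delta_t/(2\alpha)$.

(b) The first bound is (a) with $\alpha=1/2$. For the second, let $b_0$ be the power of two in $[1+H,2+2H)$. Put $J=\lceil\log_2(1/\rho)\rceil$ and $b_1=2^Jb_0$. We treat three ranges of time.

By Lemma 5, the times $t<b_0$ contribute at most $2\sqrt{b_0}$.

By the same lemma, each of the $J$ dyadic intervals $[b,2b)$ in $[b_0,b_1)$ contributes at most $bd_b\le4\sqrt{H_{b/2}-H_b}$. By Cauchy–Schwarz, together they contribute at most $4\sqrt{JH}$.

For $t\ge b_1\ge(1+H)/\rho$, the function $(1-\lambda)\lambda^t$ is increasing on $[0,1-\rho]$. Therefore

$$d_t\le\|(I-P)P^t\phi_0\|_{L^2(\pi)}\le e^{H/2}\rho(1-\rho)^t ,$$

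and these times contribute at most $e^{H/2-\rho b_1}\le1$.

Since $\max\{1,J\}\le\log_2(2/\rho)$, the three contributions add up to at most the stated bound. □

*Proof of Theorem 2.* Put $e_i(t)=\hat z_i(t)-z_i(t)$. Step 5 can be written as

$$z(t+1)=Pz(t)+\tilde g(t),\qquad\tilde g(t)=g(t)+(P-I)e(t).$$

Laziness gives $\|\tilde g_i(t)\|\le2L$. The node average of $\tilde g(t)$ equals the node average $\bar g(t)$ of $g(t)$, so the average dual variable is $\bar z(t)=\sum_{s<t}\bar g(s)$. By (1), Theorem 1 and the definition of $\tau$,

$$\|z_i(t+1)-z_i(t)\|\le2\kappa L,\qquad\|z_i(t)-\bar z(t)\|\le2\tau L . \tag{4}$$

Let $x_i^*(t)$ minimize $F_{t,i}$ over $\mathcal K$, and let $h_t=F_{t,i}(x_i(t))-F_{t,i}(x_i^*(t))$. Strong convexity gives $\|x_i(t)-x_i^*(t)\|\le\sqrt{h_t}$.

We use the recursion of Zhang et al. (2017, Lemma 2). The conditional gradient step leaves an error of at most $(1-\sigma)h_t+\sigma^2D^2$ in $F_{t,i}$. Passing to $F_{t+1,i}$ adds at most $\eta\|z_i(t+1)-z_i(t)\|\,\|x_i(t+1)-x_i^*(t+1)\|$. With $\gamma=2\eta\kappa L$, this gives

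$$h_{t+1}-\gamma\sqrt{h_{t+1}}\le(1-\sigma)h_t+\sigma^2D^2 .$$

Let $\varepsilon=D\sqrt\sigma+\gamma/\sigma$. Then $\varepsilon(\sigma\varepsilon-\gamma)\ge\sigma^2D^2$, which means that $(1-\sigma)\varepsilon^2+\sigma^2D^2\le\varepsilon^2-\gamma\varepsilon$. The function $u^2-\gamma u$ is increasing for $u\ge\varepsilon$, and $h_1=0$. By induction, $\sqrt{h_t}\le\varepsilon$ for all $t$.

Let $w(t)$ be the projection of $x_0-\eta\bar z(t)/2$ onto $\mathcal K$. The point $x_i^*(t)$ is the projection of $x_0-\eta z_i(t)/2$, and projections are nonexpansive. So (4) gives

$$\|x_j(t)-w(t)\|\le r:=\varepsilon+\eta\tau L\qquad\text{for all }j .$$

The Lipschitz property and convexity then give

$$f_{t,j}(x_i(t))-f_{t,j}(x)\le2Lr+\langle g_j(t),x_j(t)-x\rangle\le3Lr+\langle g_j(t),w(t)-x\rangle .$$

The points $w(t)$ are the regularized leaders for the losses $\bar g(t)$. The standard be-the-leader inequality gives $\sum_t\langle\bar g(t),w(t+1)-x\rangle\le D^2/\eta$, and $\|w(t+1)-w(t)\|\le\eta L/2$. Using $\tau\ge1$, we obtain

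$$\frac{R_T(x_i,x)}n\le\frac{D^2}\eta+4\eta\tau L^2T+3LDT\sqrt\sigma+\frac{6\eta\kappa L^2T}\sigma .$$

Substituting $\eta$ and $\sigma$ proves the regret bound.

By (4), a message has norm at most $2\kappa L+2L\le4\kappa L$. In units of $2L/\sqrt m$, it is an integer vector of $\ell_1$ norm at most $2\kappa m$. The number of such vectors is at most

$$2^m\binom{\lfloor2\kappa m\rfloor+m}{m}\le\big(2e(2\kappa+1)\big)^m .$$

This gives the stated message length. □

## 4. Examples and Applications

We now show that Theorem 1 is sharp, and apply the estimates above to the routing of indivisible tokens.

### 4.1. Network Topology

Three simple networks show the role of each assumption.

- *Lazy cycle.* A node at distance $r\ge1$ from $i$ has probability $\Omega(1/r)$ at time $r^2$, and probability $0$ at time $0$. Summing over nodes gives $S_i=\Omega(\log n)$.
- *Lazy directed cycle.* Test against the Fourier character with eigenvalue $\lambda=(1+e^{2\pi\sqrt{-1}/n})/2$. This gives $S_i\ge|1-\lambda|/(1-|\lambda|)=\Omega(n)$, so reversibility cannot be dropped.
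- *Two nodes with $P_{11}=P_{22}=\alpha\le1/2$.* Here $S_i=(1-\alpha)/\alpha$, so the factor $1/\alpha$ in Theorem 1(a) is needed.

The following family matches Theorem 1(b) throughout the range of both parameters.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $n\ge5$ and $0<\rho\le1/20$, some lazy gossip matrix on at most $n$ nodes has spectral gap at least $\rho$ and*

$$\max_iS_i\ge c\sqrt{\ln n\cdot\min\{\ln n,\ln(1/\rho)\}} .$$

*Proof.* Let $N\ge1$ be the largest integer with $\sum_{l=0}^N4^l\le n$. Put

$$J=\min\{N,\log_2(1/(10\rho))\},\qquad k=N/J\ge1,\qquad w_l=2^{-l/k}/10 .$$

Arrange the nodes in levels $0,\dots,N$, with $4^l$ nodes in level $l$. Give weight $w_l4^{-l}$ to every pair of nodes in levels $l$ and $l+1$, and put the remaining mass on the diagonal. From level $l$, the walk moves up with probability $4w_l$ if $l<N$, and down with probability $w_{l-1}\le2w_l$ if $l>0$. The matrix is symmetric and lazy.

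*The gap.* On functions that sum to zero on each level, $I-P$ multiplies by the probability of leaving the level. That probability is at least $w_N$.

The orthogonal complement consists of the functions $u$ with a constant value $u_l$ on each level. For these,

$$2^l|u_l-u_N|\le\sum_{j=l}^{N-1}2^{l-j}\,2^j|u_j-u_{j+1}| .$$

Young's convolution inequality therefore gives

$$\sum_l4^l(u_l-u_N)^2\le4\sum_{l<N}4^l(u_l-u_{l+1})^2\le u^\top(I-P)u/w_N .$$

If $u$ has mean zero, the left side is at least $\|u\|^2$. So the gap is at least $w_N\ge\rho$.

*The distance.* Start at level $0$. The first time $T_l$ at level $l$ is a sum of independent passage times $U_j$ from level $j$ to level $j+1$, for $j<l$.

During such a passage, each move goes up with probability at least $2/3$. The number of moves is thus dominated by the time a $(2/3,1/3)$ walk on the integers needs to advance one step, whose second moment is $33$. Given the sequence of moves, each holding time is geometric with parameter at least $4w_j$. By Minkowski's inequality, $\mathbb EU_j^2\le66/(4w_j)^2$. Hence

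$$\mathrm{Var}(T_l)\le\frac{66}{16\,w_l^2\,(4^{1/k}-1)}\le\frac{4k}{w_l^2}.$$

By Chebyshev's inequality, $T_l$ lies within $4\sqrt k/w_l$ of its mean with probability at least $3/4$. The walk leaves level $l$ with probability at most $6w_l$ per step. So, with conditional probability at least $1/2$, it occupies that level for $\lceil1/(12w_l)\rceil$ consecutive times starting at $T_l$.

The expected time spent at level $l$ is therefore at least $1/(32w_l)$ within a fixed set of at most $9\sqrt k/w_l$ times. At one of these times, level $l$ has probability at least $1/(288\sqrt k)$. For $l\ge1$ it has probability $0$ at time $0$. Summing over the levels gives

$$S_i\ge\frac N{288\sqrt k}=\frac{\sqrt{NJ}}{288}.$$

Since $N$ is of order $\ln n$, the claim follows. □

### 4.2. Deterministic Load Balancing

Let $P$ be the lazy simple random walk on a connected simple graph, so that $\pi_v=\deg(v)/(2|E|)$. Node $v$ holds $y_t(v)$ tokens, and $y_t$ is a row vector. Ideal diffusion would produce the loads $y_0P^t$. Two standard rules imitate it without splitting tokens.

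- *Floor rule.* Node $v$ sends $\lfloor y_t(v)/(2\deg v)\rfloor$ tokens to each neighbor and keeps the rest.
- *Rotor-router.* Node $v$ has one port for each neighbor and $\deg(v)$ loop ports, in any fixed cyclic order. In each round it deals all its tokens to successive ports, resuming where it last stopped.

For $d$-regular graphs, Rabani et al. (1998) proved a discrepancy bound of $O(d\rho^{-1}\log n)$ for a broad class of rules. For the two rules above, Berenbrink et al. (2015) proved discrepancy $O(d\min\{\sqrt n,\sqrt{\rho^{-1}\log n}\})$ on the time scale on which diffusion balances the load. They also reach $O(d)$ with modified rules and more time. Our reduction follows theirs. We combine it with the estimates of Section 3 and with the entropy bound on spatial differences familiar from Benjamini et al. (2015).

**Theorem 4.** *For every initial load, every time $t$ and every node $v$,*

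$$|y_t(v)-(y_0P^t)(v)|\le\begin{cases}2\deg(v)\,S_v\le832\deg(v)\ln n&\text{for the floor rule},\\[2pt]34\deg(v)\sqrt{1+2\ln n}&\text{for the rotor-router}.\end{cases}$$

*Proof.* Use the notation of Section 2.3 with $i=v$. Put $\bar H=2\ln n$, so that $\ln(1/\pi_x)\le\bar H$ for every node $x$.

*Floor rule.* Let $e_t(x)\in[0,2\deg x)$ be the remainder of $y_t(x)$ modulo $2\deg x$. Then $y_{t+1}=y_tP+e_t(I-P)$, and so

$$y_t-y_0P^t=\sum_{s<t}e_{t-1-s}(P^s-P^{s+1}).$$

Since $\deg(x)P^s_{xv}=\deg(v)P^s_{vx}$, the term with index $s$ is at most $2\deg(v)d_s$ in absolute value at $v$. Now apply Theorem 1.

*Rotor-router.* The number of tokens sent from $x$ to a neighbor $x'$ before time $t$ equals $\sum_{s<t}y_s(x)/(2\deg x)+\epsilon_t(x,x')$, where $|\epsilon_t|\le1$ and $\epsilon_0=0$. Put

$$e_t=\sum_{(x,x')}\epsilon_t(x,x')(\mathbf 1_{x'}-\mathbf 1_x),$$

with the sum over ordered pairs of neighbors. Then $y_{t+1}=y_tP+e_{t+1}-e_t$. Summation by parts gives

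$$y_t-y_0P^t=e_t+\sum_{s=0}^{t-2}e_{t-1-s}(P^{s+1}-P^s).$$

Define the seminorm $B(u)=\sum_{x,x'}\pi_xP_{xx'}|u(x)-u(x')|$, and let $u_s=\phi_{s+1}-\phi_s$. We have $P^s_{xv}=\pi_v\phi_s(x)$, and $\pi_v=2\deg(v)\,\pi_xP_{xx'}$ for any neighbors $x,x'$. Hence

$$|y_t(v)-(y_0P^t)(v)|\le2\deg(v)\Big(1+\sum_{s\ge0}B(u_s)\Big). \tag{5}$$

Laziness and Lemma 5 give $B(u_s)\le d_s\le(s+1)^{-1/2}$. We use this bound for small $s$.

For large $s$, note that Cauchy–Schwarz, (2) and Lemma 1 give, for any probability density $\phi$,

$$B(\phi)^2\le2\sum_x\pi_x\,\Gamma\sqrt\phi\,(x)\le4\big(\mathrm{Ent}(\phi)-\mathrm{Ent}(P\phi)\big).$$

So $\sum_{r<b}B(P^r\phi)\le2\sqrt{b\bar H}$ when $\phi$ is the density of a point mass. The function $u_b$ is a linear combination of such densities, with coefficients of total absolute value $d_b$. Moreover $u_{b+r}=P^ru_b$, and $d_b\le2\sqrt{\bar H}/b$ by Lemma 5. Therefore

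$$\sum_{s=b}^{2b-1}B(u_s)\le2\sqrt{b\bar H}\,d_b\le\frac{4\bar H}{\sqrt b}.$$

Use the first bound for $s<\lceil\bar H\rceil$, and the second with $b=2^j\lceil\bar H\rceil$ for $j\ge0$. This gives $\sum_sB(u_s)\le16\sqrt{1+\bar H}$, and (5) completes the proof. □

For the rotor-router without loops, and under a parity condition on the initial load, Cooper & Spencer (2006) proved that the error on $\mathbb Z^k$ is bounded by a constant depending only on $k$. Cooper et al. (2010) showed that on regular trees it can grow like the square root of the depth, which is of order $\sqrt{\log n}$. Theorem 4 shows that the lazy rotor-router does no worse than this on any graph of bounded degree. We do not claim that its dependence on the degree is optimal.

## 5. Conclusion

We have determined how stable lazy symmetric gossip is. The worst-case speed of a dual variable is of order $\sqrt{\log n\cdot\min\{\log n,\log(1/\rho)\}}$ times the gradient norm, and hence at most logarithmic in $n$ on every network. The reason is that the total distance travelled by the law of a lazy reversible chain from a single state is bounded by a constant times the entropy it loses. As a result, poor connectivity affects D-OCG only through disagreement between learners, and simple token-routing rules follow diffusion to within a logarithmic multiple of the degree. The best constant in Theorem 1 remains open.
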